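# A SHARP DOMAIN CONDITION FOR THE REGULARIZATION OF QUASI-MIXED EQUILIBRIUM PROBLEMS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-mixed equilibrium problems with a maximal monotone operator $F$ and a Mosco continuous constraint map. The known convergence theorem for their regularization needs all constraint sets to lie in the interior of the domain $D(F)$. First, we show that weak cluster points of bounded regularized solutions are solutions under a much weaker hypothesis: $D(F)$ cannot be separated from the constraint sets, and either $D(F)+Y$ has an interior point for some finite-dimensional subspace $Y$, or the constraint sets have a uniform interior. Existence follows under additional convexity and coercivity assumptions. Second, the condition on $D(F)+Y$ is sharp. For every other operator whose domain is not a singleton, existence and convergence each fail for some constraint map whose values have a common interior point in $D(F)$. Finally, for a relaxed scheme with known noise level, no domain or boundedness assumption is needed. Its nearly least-norm solution pairs are bounded exactly when the problem is solvable, and then converge in norm along subsequences.

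**Keywords.** Equilibrium problems; Maximal monotone operator; Mosco continuity; Qualification condition; Regularization.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. Given a maximal monotone operator $F:X\rightrightarrows X^*$, a map $K:C\rightrightarrows C$ and bifunctions $\Psi,\Phi:C\times C\to\mathbb R$, the quasi-mixed equilibrium problem asks for $x\in K(x)$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle+\Psi(x,y)+\Phi(x,y)\ge0,\quad\forall y\in K(x).\tag{1.1}$$

We call $(x,x^*)$ a solution pair and write $\Theta=\Psi+\Phi$. The case $K\equiv C$ is the mixed equilibrium problem; see [1, 2]. With perturbed data $F_n$ and $\Theta_n=\Psi_n+\Phi_n$, a regularizing operator $\mathscr R$ and parameters $\varepsilon_n>0$, the regularized problem asks for $x_n\in K(x_n)$ and $x_n^*\in F_n(x_n)$ with

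$$\langle x_n^*+\varepsilon_n\mathscr Rx_n,y-x_n\rangle+\Theta_n(x_n,y)\ge0,\quad\forall y\in K(x_n).\tag{1.2}$$

For quasi-variational inequalities, this method was developed by Giannessi and Khan [3] and by Khan, Tammer and Zălinescu [4]. Su, Liu and Papageorgiou [5] extended it to (1.1). Their Theorem 6.1 says that bounded regularized solutions have a subsequence converging weakly to a solution. It rests on the Mosco continuity of $K$ and on the inclusion

$$C\subset\operatorname{int}D(F).\tag{1.3}$$

This inclusion is a hypothesis of their existence theorems. It is not repeated in the statement of Theorem 6.1, but the proof uses it to bound $\{x_n^*\}$. It excludes solutions on the boundary of $D(F)$, equality constraints contained in $F$, and time derivatives.

Existence is also known for bounded pseudomonotone operators [6], for pseudomonotone bifunctions [7], and for classes of evolution operators [8, 9]. A related line of work concerns limits of sums of monotone operators. Pennanen, Rockafellar and Théra [10] treated finite dimensions and gave counterexamples in infinite dimensions, and results for graph-distance convergence appear in [11, 12]. To our knowledge, the operators $F$ for which the theory of (1.1) and (1.2) is valid have not been characterized.

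We give such a characterization. Call $F$ *finitely solid* if $D(F)+Y$ has an interior point for some finite-dimensional subspace $Y$. This is modelled on the compactly epi-Lipschitz convex sets studied by Borwein, Lucet and Mordukhovich [13]. Under the continuity hypotheses of Section 3, we prove the following.

1. Suppose that $D(F)$ cannot be separated from the constraint sets, and that either $F$ is finitely solid or the constraint sets have a uniform interior. Then weak cluster points of bounded regularized solutions solve (1.1) (Theorem 6.1). With convexity and coercivity or growth assumptions, (1.1) and (1.2) are solvable (Theorems 4.1 and 5.1).
2. Suppose that $D(F)$ is not a singleton. Then each of these three conclusions holds for all admissible data satisfying the nonseparation condition if and only if $F$ is finitely solid (Theorem 7.2).
3. If the noise level is known, a relaxed scheme converges in norm along subsequences whenever (1.1) is solvable, for every maximal monotone $F$ (Theorem 6.2).

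Section 2 collects definitions and tools, and Section 3 studies limits of approximate solutions. Sections 4 and 5 prove the solvability of (1.1) and (1.2). Section 6 treats convergence and boundedness, and Section 7 proves necessity.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence, $B_r$ for the closed ball of radius $r$ about the origin, and $\operatorname{gph}F$ for the graph of $F$. A map is *bounded* if it is bounded on bounded sets. By Troyanski's theorem, we fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex. Its duality map is denoted by $J$.

**Definition 2.1.** A bifunction $\Psi$ is *pseudomonotone* if $x_n\rightharpoonup x$ in $C$ and $\liminf\Psi(x_n,x)\ge0$ imply $\limsup\Psi(x_n,y)\le\Psi(x,y)$ for all $y\in C$.

If $\Psi$ is pseudomonotone and vanishes on the diagonal, then $\limsup\Psi(x_n,x)\le0$ whenever $x_n\rightharpoonup x$. It follows that the sum of two such bifunctions is pseudomonotone.

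**Definition 2.2.** The map $K$ is *M-continuous* if the following hold whenever $x_n\rightharpoonup x$ in $C$:

(M1) if $y_n\in K(x_n)$ and $y_n\rightharpoonup y$, then $y\in K(x)$;

(M2) every $z\in K(x)$ is the norm limit of a sequence $z_n\in K(x_n)$.

**Definition 2.3.** A functional $u\in X^*\setminus\{0\}$ *separates* $A$ from $A'$ if $\langle u,y\rangle\le\langle u,z\rangle$ for all $y\in A$ and $z\in A'$.

The next facts are standard; see [14].

**Lemma 2.1.** *(a) $J$ is a strictly monotone homeomorphism, and $\langle Jx_n-Jx,x_n-x\rangle\to0$ implies $x_n\to x$. In $X$ and in $X^*$, weak convergence together with convergence of the norms implies norm convergence.*

*(b) The map $T=(F+J)^{-1}$ is single-valued, bounded and continuous from $X^*$ onto $D(F)$, and*
$$\langle p-q,Tp-Tq\rangle\ge\langle JTp-JTq,Tp-Tq\rangle\ge0.$$
*The Yosida approximation $F^\lambda=(F^{-1}+\lambda J^{-1})^{-1}$, $\lambda>0$, is a bounded continuous monotone map from $X$ to $X^*$.*

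*(c) The sum of $F$ and an everywhere defined maximal monotone operator is maximal monotone.*

*(d) Let $A$ be a continuous monotone map from a reflexive space to its dual. Then $(x,y)\mapsto\langle Ax,y-x\rangle$ is pseudomonotone. If $\langle Ax,x\rangle>0$ for all $x$ of large norm, then $A$ has a zero.*

**Theorem 2.1** ([15]). *Let $P$ be a lower semicontinuous map from a compact Hausdorff space to the nonempty convex subsets of a Banach space. Then $x\mapsto\overline{P(x)}$ has a continuous selection.*

## 3. Limits of Approximate Solutions

We use the following hypotheses.

$(H_\Psi)$ $\Psi$ is pseudomonotone and $\Psi(x,x)=0$. For every bounded $E\subset C$ there is $L$ with $|\Psi(x,y)-\Psi(x,y')|\le L\|y-y'\|$ for $x,y,y'\in E$.

$(H_K)$ $\Phi(x,x)=0$, and whenever $x_n\rightharpoonup x$ in $C$:

- (i) if $x_n\in K(x_n)$ for all $n$, then $x\in K(x)$;
- (ii) every $z\in K(x)$ has a *recovery sequence*, that is, $z_n\in K(x_n)$ with $z_n\to z$ and $\limsup\Phi(x_n,z_n)\le\Phi(x,z)$.

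$(H_0)$ If $x\in K(x)$, then no functional separates $D(F)$ from $K(x)$.

$(H_Q)$ $(H_0)$ holds, together with at least one of the following:

- (i) $F$ is finitely solid;
- (ii) whenever $x_n\rightharpoonup x$ in $C$ and $x\in K(x)$, there are a ball $U$ of positive radius and a constant $c$ such that $U\subset K(x_n)$ and $\Phi(x_n,\cdot)\le c$ on $U$ for all large $n$.

**Remark 3.1.** Condition $(H_0)$ holds if $K(x)$ meets $\operatorname{int}D(F)$ or if $D(F)$ meets $\operatorname{int}K(x)$. Thus (1.3) implies $(H_Q)$ with $Y=\{0\}$. Every $F$ is finitely solid when $\dim X<\infty$. So is every $F$ whose domain has interior points relative to a closed affine subspace of finite codimension.

The bifunctions of [5] are covered by taking their sum as our $\Phi$ and putting $\Psi=0$. The relative M-continuity assumed there then implies $(H_K)$.

**Definition 3.1.** A sequence $(x_n,x_n^*)$ is an *approximating sequence* if $x_n\in K(x_n)$, $\{x_n\}$ is bounded, and the following two conditions hold. First, for some $\eta_n\to0$,

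$$\langle x_n^*,y-x_n\rangle+\Theta(x_n,y)\ge-\eta_n\|y-x_n\|,\quad\forall y\in K(x_n).\tag{3.1}$$

Second, for every bounded $G\subset\operatorname{gph}F$ there are $\tau_n\to0$ with

$$\langle x_n^*-y^*,x_n-y\rangle\ge-\tau_n(1+\|x_n^*\|),\quad\forall(y,y^*)\in G.\tag{3.2}$$

**Remark 3.2.** For bounded $\{x_n\}$, condition (3.2) holds in each of the following cases:

(a) $d(x_n^*,F(x_n))\to0$;

(b) $x_n^*\in F_n(x_n)$, where $F_n$ is monotone and $\sup_{g\in G}d(g,\operatorname{gph}F_n)\to0$ for every bounded $G\subset\operatorname{gph}F$.

Case (a) follows from the monotonicity of $F$. In case (b), choose $(y_n,y_n^*)\in\operatorname{gph}F_n$ close to $(y,y^*)$. The monotonicity of $F_n$ gives
$$\langle x_n^*-y^*,x_n-y\rangle\ge\langle x_n^*-y_n^*,y_n-y\rangle+\langle y_n^*-y^*,x_n-y\rangle ,$$
which implies (3.2). Case (b) includes $F_n=F^{1/n}$, because $(y+\lambda J^{-1}y^*,y^*)\in\operatorname{gph}F^\lambda$.

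The next lemma replaces the local boundedness estimate of [5]. Its proof uses a normalization argument familiar from the theory of normal compactness; compare [10, 11, 13].

**Lemma 3.1.** *Assume $(H_\Psi)$, $(H_K)$ and $(H_Q)$. For every approximating sequence, $\{x_n^*\}$ is bounded.*

*Proof.* Otherwise, along a subsequence,
$$\|x_n^*\|\to\infty,\quad x_n\rightharpoonup x\in K(x),\quad u_n:=x_n^*/\|x_n^*\|\rightharpoonup u,\quad\langle u_n,x_n\rangle\to\beta .$$
Dividing (3.2) by $\|x_n^*\|$ gives, for every bounded $G\subset\operatorname{gph}F$,

$$\limsup_{n\to\infty}\ \sup_{(y,y^*)\in G}\langle u_n,y\rangle\le\beta.\tag{3.3}$$

In particular, $u\le\beta$ on $D(F)$. If $z_n$ is a recovery sequence for $z\in K(x)$, then $\Theta(x_n,z_n)$ is bounded above. Taking $y=z_n$ in (3.1) and dividing by $\|x_n^*\|$, we get $\langle u,z\rangle\ge\beta$. Now $(H_0)$ forces $u=0$, and hence $\beta=0$.

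Suppose that $\operatorname{int}(D(F)+Y)\ne\emptyset$ with $\dim Y<\infty$. The set $D(F)+Y$ is the union over $m\in\mathbb N$ of
$$A_m=\{y+v:\ (y,y^*)\in\operatorname{gph}F,\ v\in Y,\ \|y\|,\|y^*\|,\|v\|\le m\}.$$
By Baire's theorem, some $\overline{A_m}$ contains a ball $p+B_\rho$ with $\rho>0$. Since $u_n\to0$ uniformly on $Y\cap B_m$, (3.3) yields
$$\rho=\lim_{n\to\infty}(\langle u_n,p\rangle+\rho)\le\limsup_{n\to\infty}\sup_{A_m}u_n\le0,$$
a contradiction.

Suppose instead that $(H_Q)$(ii) holds with $U=p+B_\rho$. Then $\Theta(x_n,\cdot)$ is bounded above on $U$, uniformly for large $n$. By (3.1), $\liminf_n\inf_{y\in U}\langle u_n,y-x_n\rangle\ge0$. But this infimum equals $\langle u_n,p-x_n\rangle-\rho$, which tends to $-\rho$. □

**Lemma 3.2.** *Assume $(H_\Psi)$ and $(H_K)$. If an approximating sequence converges weakly to $(x,x^*)$, then $(x,x^*)$ is a solution pair of (1.1).*

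*Proof.* We have $x\in K(x)$. Pass to a subsequence for which $\beta=\lim\langle x_n^*,x_n-x\rangle$ exists. By (3.2),
$$\beta+\langle x^*-y^*,x-y\rangle\ge0,\quad\forall(y,y^*)\in\operatorname{gph}F.$$
If $\beta\le0$, maximality gives $x^*\in F(x)$, and the choice $(y,y^*)=(x,x^*)$ gives $\beta=0$. Thus $\beta\ge0$ in all cases, and $\beta=0$ implies $x^*\in F(x)$.

Insert a recovery sequence $z_n$ for $z\in K(x)$ into (3.1). Since $\Psi(x_n,z_n)-\Psi(x_n,z)\to0$, we obtain

$$\liminf_{n\to\infty}\Psi(x_n,z)\ge\beta-\langle x^*,z-x\rangle-\Phi(x,z).\tag{3.4}$$

For $z=x$ this gives $\liminf\Psi(x_n,x)\ge0$. By pseudomonotonicity, the left side of (3.4) is therefore at most $\Psi(x,z)$. Taking $z=x$ once more shows that $\beta=0$, and then (3.4) gives (1.1). □

## 4. Existence of Solutions

For existence we add a convexity hypothesis.

$(H_c)$ Each $K(x)$ is nonempty, closed and convex, $\Psi(x,\cdot)$ is convex, and $\Phi(x,\cdot)$ is convex and lower semicontinuous.

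We first treat $F=0$. The next lemma is a bifunction counterpart of [6, Theorem 4.4]. The use of Michael's theorem for such problems is known; see [16].

**Lemma 4.1.** *Let $C$ be bounded, and assume $(H_\Psi)$, $(H_K)$ and $(H_c)$. Then there is $x\in K(x)$ with $\Theta(x,y)\ge0$ for all $y\in K(x)$.*

*Proof.* **Step 1.** The case $\Psi=0$.

Give $C$ the weak topology. It is compact, and its sequentially closed subsets are closed by the Eberlein–Šmulian theorem. So $E=\{x:x\in K(x)\}$ is compact. By $(H_K)$(ii), the sets
$$W_c=\{x\in C:\ \Phi(x,y)<-c\ \text{ for some }y\in K(x)\},\quad c>0,$$
are open. If there is no solution, they cover $E$, so $E\subset W_c$ for some $c>0$.

Put $P(x)=\{y\in K(x):\Phi(x,y)<-c\}$ for $x\in E$, and $P(x)=K(x)$ for $x\notin E$. These sets are nonempty and convex. If $x_n\rightharpoonup x$ and $z\in P(x)$, a recovery sequence for $z$ satisfies $z_n\in P(x_n)$ for large $n$. For $x\notin E$ this uses the closedness of $E$. Hence $P$ is lower semicontinuous from the weak to the norm topology.

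Theorem 2.1 gives a weak-to-norm continuous selection $s:C\to C$ of $\overline P$. Its range is norm compact, so Schauder's theorem gives $x=s(x)$. Then $x\in E$ and $x\in\overline{P(x)}$. Lower semicontinuity yields $\Phi(x,x)\le-c$, a contradiction.

**Step 2.** The general case.

Define
$$\widehat\Psi(x,y)=\sup\Big\{\limsup_{n\to\infty}\Psi(v_n,y):\ v_n\in C,\ v_n\rightharpoonup x\Big\}.$$
This function is finite, convex and $L$-Lipschitz in $y$. Pseudomonotonicity gives $\widehat\Psi(x,x)=0$. Countably many sequences in $C$ lie in a separable subspace, on whose bounded sets the weak topology is metrizable. We may therefore extract diagonal sequences, and this shows that $\widehat\Psi(\cdot,y)$ is weakly sequentially upper semicontinuous.

Step 1 now applies to $\widehat\Psi+\Phi$. It gives $x\in K(x)$ with $\widehat\Psi(x,\cdot)+\Phi(x,\cdot)\ge0$ on $K(x)$. Fix $z\in K(x)$ and let $y_k=x+(z-x)/k$. Then $\widehat\Psi(x,y_k)\ge-\Phi(x,z)/k$. Another diagonal extraction gives $v_k\rightharpoonup x$ with
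$$\Psi(v_k,y_k)\ge-\Phi(x,z)/k-k^{-2},\qquad\Psi(v_k,x)\le k^{-2}.$$
The first inequality and the Lipschitz bound imply $\liminf\Psi(v_k,x)\ge0$. By convexity,
$$\Psi(v_k,z)\ge k\Psi(v_k,y_k)-(k-1)\Psi(v_k,x)\ge-\Phi(x,z)-2/k .$$
Pseudomonotonicity gives $\Psi(x,z)\ge-\Phi(x,z)$. □

The coercivity condition below is of the type used in [17].

$(H_{coer})$ There is $r>0$ with $C\cap B_r\neq\emptyset$ such that:

- (i) for every $x\in C\cap B_r$, the set $K(x)\cap D(F)$ contains a point of norm less than $r$;
- (ii) if $x\in K(x)$, $\|x\|=r$ and $x^*\in F(x)$, then $\langle x^*,y-x\rangle+\Theta(x,y)\le0$ for some $y\in K(x)$ with $\|y\|<r$.

**Theorem 4.1.** *Assume $(H_\Psi)$, $(H_K)$, $(H_c)$, $(H_Q)$ and $(H_{coer})$. Then (1.1) has a solution in $B_r$.*

*Proof.* **Step 1.** The map $K_r(x)=K(x)\cap B_r$ on $C\cap B_r$ satisfies $(H_K)$, $(H_c)$ and $(H_Q)$.

Conditions $(H_c)$ and $(H_K)$(i) are clear. Let $x_n\rightharpoonup x$ in $C\cap B_r$. Choose $z^0\in K(x)\cap D(F)$ and $\kappa>0$ with $\|z^0\|<r-\kappa$, and let $z_n^0$ be a recovery sequence for $z^0$.

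Let $z_n$ be a recovery sequence for $z\in K_r(x)$, and put $t_n=\max\{\|z_n\|-r,0\}/\kappa\to0$. For large $n$, the points $(1-t_n)z_n+t_nz_n^0$ lie in $K_r(x_n)$. By convexity they form a recovery sequence for $z$.

If $u$ separates $D(F)$ from $K_r(x)$, then $z^0$ minimizes $u$ on $K_r(x)$, and hence on $K(x)$. So $u$ separates $D(F)$ from $K(x)$. Thus $(H_0)$ is inherited.

Finally, let $U$ be as in $(H_Q)$(ii) and let $t>0$ be small. For large $n$, the sets $(1-t)z_n^0+tU$ lie in $K_r(x_n)$ and contain a fixed ball. By convexity, $\Phi(x_n,\cdot)$ is uniformly bounded above on them.

**Step 2.** The truncated problem is solvable.

By Lemma 2.1, the bifunction $\langle F^{1/n}x,y-x\rangle+\Psi(x,y)$ satisfies $(H_\Psi)$. Lemma 4.1 gives $x_n\in K_r(x_n)$ with
$$\langle F^{1/n}x_n,y-x_n\rangle+\Theta(x_n,y)\ge0,\quad\forall y\in K_r(x_n).$$
By Remark 3.2, $(x_n,F^{1/n}x_n)$ is an approximating sequence for the truncated problem. Lemmas 3.1 and 3.2 give a solution pair $(x,x^*)$ of that problem.

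**Step 3.** The pair $(x,x^*)$ solves (1.1).

The convex function $\varphi(y)=\langle x^*,y-x\rangle+\Theta(x,y)$ is nonnegative on $K_r(x)$. It vanishes at some $y\in K(x)$ with $\|y\|<r$: take $y=x$ if $\|x\|<r$, and use $(H_{coer})$(ii) otherwise. This $y$ is a local, and hence global, minimizer of $\varphi$ on $K(x)$. □

**Remark 4.1.** Compared with [5, Theorem 4.1], we need neither (1.3), nor concavity in the first variable, nor a point common to all $K(x)$. The coercivity assumed there implies $(H_{coer})$, because a concave upper semicontinuous function has an affine majorant. One hypothesis is not comparable: [5] takes $\Psi(x,\cdot)$ upper semicontinuous, whereas $(H_c)$ asks for lower semicontinuity. So our theorem contains theirs when $\Psi(x,\cdot)$ is continuous. No such proviso is needed in Section 6.

## 5. Regularization

**Theorem 5.1.** *Fix $n$. Let $F_n$ be maximal monotone, and let $F_n,\Psi_n,\Phi_n,K$ satisfy $(H_\Psi)$, $(H_K)$, $(H_c)$ and $(H_Q)$. Let $\mathscr R:X\to X^*$ be bounded and maximal monotone, with $\langle\mathscr Rx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Suppose there is $c>0$ such that every $x\in C$ admits $z\in K(x)$ and $z^*\in F_n(z)$ with*
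$$\|z\|\le c,\qquad\|z^*\|\le c,\qquad\Theta_n(x,z)\le c(1+\|x\|).$$
*Then (1.2) has a solution.*

*Proof.* The operator $F_n+\varepsilon_n\mathscr R$ is maximal monotone and has the same domain as $F_n$, so it satisfies $(H_Q)$. The inequality $\langle\mathscr Rx-\mathscr R(2z),x-2z\rangle\ge0$ gives
$$\langle\mathscr Rx,x-z\rangle\ge\tfrac12\langle\mathscr Rx,x\rangle-c_1(1+\|x\|).$$
For $x^*\in F_n(x)$ we also have $\langle x^*,z-x\rangle\le\langle z^*,z-x\rangle$. Hence
$$\langle x^*+\varepsilon_n\mathscr Rx,z-x\rangle+\Theta_n(x,z)\le c_2(1+\|x\|)-\tfrac12\varepsilon_n\langle\mathscr Rx,x\rangle ,$$
with $c_1,c_2$ independent of $x$. Thus $(H_{coer})$ holds for large $r$, and Theorem 4.1 applies. □

## 6. Convergence and Boundedness

The perturbed data are linked to the exact data as follows.

$(H_1)$ Either $\sup\{d(x^*,F(x)):x\in C\cap B_r,\ x^*\in F_n(x)\}\to0$ for every $r$, or the operators $F_n$ are as in Remark 3.2(b).

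$(H_2)$ For every $r$ there are $\beta_n\to0$ with $|\Theta_n(x,y)-\Theta(x,y)|\le\beta_n\|y-x\|$ for $x\in C\cap B_r$ and $y\in C$.

$(H_3)$ $\mathscr R$ is bounded and $\varepsilon_n\to0$.

**Theorem 6.1.** *Assume $(H_\Psi)$, $(H_K)$, $(H_Q)$ and $(H_1)$–$(H_3)$. Let $(x_n,x_n^*)$ solve (1.2), and let $\{x_n\}$ be bounded. Then $\{x_n^*\}$ is bounded, and every weak subsequential limit of $(x_n,x_n^*)$ is a solution pair of (1.1). In particular, every weak subsequential limit of $\{x_n\}$ solves (1.1).*

*Proof.* Inequality (3.1) holds with $\eta_n=\beta_n+\varepsilon_n\|\mathscr Rx_n\|$, and (3.2) holds by Remark 3.2. Apply Lemmas 3.1 and 3.2. □

The noise model of [5] amounts to the following condition, which implies $(H_1)$ and $(H_2)$.

$(H_\delta)$ There are $\delta_n\to0$ such that, for $x,y\in C$, each element of $F_n(x)$ lies within $\delta_n(1+\|x\|)$ of $F(x)$ and conversely, and $|\Theta_n(x,y)-\Theta(x,y)|\le\delta_n(1+\|x\|)\|y-x\|$.

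By Remark 3.1, Theorem 6.1 therefore contains [5, Theorem 6.1]. It also allows $D(F_n)$ to differ from $D(F)$, as happens for Yosida approximations.

**Example 6.1.** Let $C=X$, $\Phi=0$ and $K(x)=\{y:g(x,y)\le0\}$. Suppose that:

- $g(x,\cdot)$ is convex and $g(x,0)<0$;
- $x\mapsto g(x,x)$ is weakly sequentially lower semicontinuous;
- $g(x_n,y_n)\to g(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\to y$.

Let $x_n\rightharpoonup x$. For large $n$, the set $K(x_n)$ contains a fixed ball about $0$. It also eventually contains $tz$ for each given $z\in K(x)$ and $0\le t<1$. Hence $(H_K)$ and $(H_Q)$ hold for *every* maximal monotone $F$ with $0\in D(F)$. One may take $F=d/dt$ with anti-periodic boundary conditions in $L^2(0,1)$, for which (1.3) is impossible.

Boundedness in Theorem 6.1 can be checked by an estimate of the usual kind; compare [3, 4].

**Proposition 6.1.** *Assume $(H_\delta)$, $\mathscr R=J$ and $\delta_n/\varepsilon_n\to0$. Suppose there are $r>0$ and $\theta\in(0,1)$ with the following property: if $x\in K(x)$, $\|x\|\ge r$ and $x^*\in F(x)$, then $\langle x^*,y-x\rangle+\Theta(x,y)\le0$ for some $y\in K(x)$ with $\|y\|\le\theta\|x\|$. Then, for large $n$, all solutions of (1.2) have norm less than $r$.*

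*Proof.* Let $\|x_n\|\ge r$. Choose $x^*\in F(x_n)$ nearest to $x_n^*$, and test (1.2) with the corresponding $y$. This gives
$$\varepsilon_n(1-\theta)\|x_n\|^2\le\varepsilon_n\langle Jx_n,x_n-y\rangle\le4\delta_n(1+\|x_n\|)\|x_n\|,$$
which is impossible for large $n$. □

If $\delta_n$ is known, both $(H_Q)$ and boundedness can be dropped by changing the scheme. We follow the classical residual method [18]; relaxed quasi-variational problems are also used in [19]. The point here is to minimize over $x$ and $x^*$ together, which makes Lemma 3.1 unnecessary.

Let $\Sigma_n$ be the set of pairs $(x,x^*)$ with $x\in K(x)$, $d(x^*,F_n(x))\le\delta_n(1+\|x\|)$ and
$$\langle x^*,y-x\rangle+\Theta_n(x,y)\ge-\delta_n(1+\|x\|)\|y-x\|,\quad\forall y\in K(x).$$
Put $|(x,x^*)|=(\|x\|^2+\|x^*\|^2)^{1/2}$ and $\mu_n=\inf_{\Sigma_n}|\cdot|$, with $\inf\emptyset=\infty$.

**Theorem 6.2.** *Let $F$ be any maximal monotone operator, and assume $(H_\Psi)$, $(H_K)$ and $(H_\delta)$. If (1.1) has no solution, then $\mu_n\to\infty$. If it has one, then $\{\mu_n\}$ is bounded, and every sequence $\zeta_n\in\Sigma_n$ with $|\zeta_n|\le\mu_n+1/n$ is relatively norm compact. Its cluster points are solution pairs of least norm.*

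*Proof.* Let $S$ be the set of solution pairs. By $(H_\delta)$, $S\subset\Sigma_n$. Again by $(H_\delta)$, every bounded sequence $\zeta_k\in\Sigma_{n_k}$ with $n_k\to\infty$ is an approximating sequence. By Lemma 3.2, its weak subsequential limits lie in $S$. This proves the first assertion.

If $S\neq\emptyset$, then $\mu_n\le\inf_S|\cdot|$, so $\{\zeta_n\}$ is bounded. Along a subsequence with $\zeta_n\rightharpoonup\zeta\in S$,
$$|\zeta|\le\liminf|\zeta_n|\le\limsup|\zeta_n|\le\inf_S|\cdot|\le|\zeta|.$$
By weak lower semicontinuity, the norms of both components converge to those of the components of $\zeta$. Lemma 2.1(a) gives $\zeta_n\to\zeta$. □

The price of this scheme is that the minimization over $\Sigma_n$ is in general nonconvex.

## 7. Necessity of the Domain Condition

In Lemmas 7.1 and 7.2 we assume that $F$ is not finitely solid, and we use $T=(F+J)^{-1}$. The aim is to find a path escaping to infinity in $X^*$ along which $T$ hardly changes.

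**Lemma 7.1.** *Let $P\subset X^*$ be nonempty and compact, let $Y\subset X$ be a finite-dimensional subspace, and let $M,\eta>0$. There is $v\in Y^\perp$ with $\|v\|=M$ such that, for all $q\in P$ and $s\in[0,1]$,*
$$\|T(q+sv)-Tq\|\le\eta,\qquad|\langle v,T(q+sv)\rangle|\le\eta .$$

*Proof.* **Step 1.** For every bounded $G\subset\operatorname{gph}F$, every finite-dimensional $Y$ and every $\sigma>0$, there is a unit vector $u\in Y^\perp$ with $\langle u,y\rangle\le\sigma$ for all $(y,y^*)\in G$.

Suppose not, and let $c$ bound both components of the elements of $G$. For each nonzero $p\in Y^\perp$, choose $(y,y^*)\in G$ with $\langle p,y\rangle\ge\sigma\|p\|$. Put $x=Tp$. Since $p-Jx\in F(x)$,
$$\langle p,x-y\rangle\ge\langle Jx+y^*,x-y\rangle\ge\|x\|^2-2c\|x\|-c^2\ge-2c^2 .$$
Hence $\langle p,Tp\rangle\ge\sigma\|p\|-2c^2$ on $Y^\perp$.

Let $e\in X$ with $\|e\|<\sigma$. The map $p\mapsto Tp-e+Y$, from $Y^\perp$ to its dual $X/Y$, is continuous and monotone. Its pairing with $p$ is positive for large $\|p\|$. By Lemma 2.1(d) it has a zero, so $e\in D(F)+Y$. Thus $F$ is finitely solid, a contradiction.

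**Step 2.** Choice of $v$.

The set $T(P)$ is compact. By Lemma 2.1(a) and a subsequence argument, there is $\sigma>0$ with $M\sigma\le\eta$ such that
$$x\in T(P),\quad\langle Jx'-Jx,x'-x\rangle\le2M\sigma\quad\Longrightarrow\quad\|x'-x\|\le\eta .$$
Enlarge $Y$ so that it contains a finite $\sigma$-net of $T(P)$. Apply Step 1 to the bounded set $G=\{(Tp,p-JTp):p\in P+B_M\}$, and put $v=Mu$.

For $x=Tq$ and $x'=T(q+sv)$, the monotonicity of $T$ gives
$$-M\sigma\le\langle v,x\rangle\le\langle v,x'\rangle\le M\sigma .$$
Moreover, $\langle Jx'-Jx,x'-x\rangle\le s\langle v,x'-x\rangle\le2M\sigma$. Both assertions follow. □

**Lemma 7.2.** *Let $P\subset X^*$ be nonempty and compact, $y_0\in X$ and $\eta>0$. There is a continuous $w:[0,\infty)\to X^*$ such that $\|w(t)\|\to\infty$ and $w(t)/\|w(t)\|\rightharpoonup0$ as $t\to\infty$, and such that, for all $q\in P$ and $t\ge0$,*

$$\|T(q+w(t))-Tq\|\le\eta,\qquad|\langle w(t),T(q+w(t))-y_0\rangle|\le\eta.\tag{7.1}$$

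*Proof.* Put $w(0)=0$. Suppose that $v_0,\dots,v_{n-1}$ and $w|_{[0,n]}$ are defined, and let $E_n=\operatorname{span}\{v_0,\dots,v_{n-1}\}$. Choose a finite-dimensional subspace $Y_n$ containing $y_0$ and all earlier $Y_j$, such that
$$\|e|_{Y_n}\|\ge\tfrac12\|e\|,\quad\forall e\in E_n .$$
Let $v_n$ be given by Lemma 7.1 for $P+w(n)$ and $Y_n$, with
$$M_n=\|w(n)\|+n+1,\qquad\eta_n=\frac{2^{-n-1}\eta}{1+\|w(n)\|}.$$
Set $w(n+s)=w(n)+sv_n$ for $0\le s\le1$.

On $[n,n+1]$, the vector $T(q+w(t))$ differs from its value at $t=n$ by at most $\eta_n$. The number $\langle w(t),T(q+w(t))\rangle$ differs from its value at $t=n$ by at most $(\|w(n)\|+1)\eta_n$. Summing over $n$ and using $\langle w(t),y_0\rangle=0$, we obtain (7.1).

We have $\|w(n)\|\ge n$ and $w(n)\in E_n$. For $t\ge n$, the functionals $w(t)$ and $w(n)$ agree on $Y_n$, so $\|w(t)\|\ge n/2$. Let $u$ be a weak limit of $w(t_k)/\|w(t_k)\|$ with $t_k\to\infty$. Then $u$ vanishes on every $Y_n$ and lies in the norm closure of the subspace $\bigcup_nE_n$. For $e\in E_n$,
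$$\|e\|\le2\|(e-u)|_{Y_n}\|\le2\|e-u\|.$$
Letting $e\to u$ gives $u=0$. □

**Theorem 7.1.** *Let $F$ be maximal monotone and not finitely solid, and suppose that $D(F)$ is not a singleton. There is $y_0\in D(F)$ for which the following hold. In both statements, $K$ is M-continuous, has closed convex values, and satisfies $y_0\in\operatorname{int}K(x)$ for all $x$.*

*(a) There are $f\in X^*$ and such a map $K:X\rightrightarrows X$ for which no $x\in K(x)$ and $x^*\in F(x)$ satisfy*

$$\langle x^*+Jx-f,y-x\rangle\ge0,\quad\forall y\in K(x).\tag{7.2}$$

*(b) Let $0<\varepsilon_n\to0$. There are $g\in X^*$, a closed ball $C$ and such a map $K:C\rightrightarrows C$ with the following property. For $\Theta(x,y)=-\langle g,y-x\rangle$, exact data and $\mathscr R=J$, the problems (1.2) have solutions $x_n$ none of whose weak cluster points solves (1.1).*

*Proof.* **Step 1.** A family of points of $D(F)$.

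Choose $f,d\in X^*$ such that $b=Tf$ and $y_0=T(f+d)$ are distinct. By Lemma 2.1, $\kappa:=\frac14\langle d,y_0-b\rangle>0$. Define a continuous affine function $\ell$ by
$$\langle d,y_0-x\rangle=\kappa(\ell(x)+2).$$
Then $\ell(b)=2$ and $\ell(y_0)=-2$. The function $s\mapsto\ell(T(f+sd))$ is continuous and nonincreasing. It takes the values $1$ and $-1$ at some $s_1$ and $s_2$ with $0<s_1<s_2<1$.

Let $P=\{f+sd:s_1\le s\le s_2\}$. For $q\in P$ we have $\langle q-f,y_0-Tq\rangle\ge s_1\kappa$. Apply Lemma 7.2 with a small $\eta$, and put $\xi(q,t)=T(q+w(t))$. These points form a bounded set, and (7.1) gives

$$|\ell(\xi(q,t))-\ell(Tq)|\le\tfrac12,\qquad\langle q+w(t)-f,\,y_0-\xi(q,t)\rangle>0.\tag{7.3}$$

**Step 2.** A family of constraint maps.

Let $e:(0,\infty)\to X^*$ be bounded and continuous, let $h:(0,\infty)\to(0,\infty)$ be continuous, and put $\nu=w+e$. Then $\|\nu(t)\|\to\infty$ and $\nu(t)/\|\nu(t)\|\rightharpoonup0$ as $t\to\infty$. Define

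$$K(x)=\begin{cases}\{y:\langle\nu(t),y_0-y\rangle\le h(t)\}\ \text{ with }t=1/\ell(x),&\ell(x)>0,\\ X,&\ell(x)\le0.\end{cases}\tag{7.4}$$

Each value is closed and convex and has $y_0$ in its interior. To prove M-continuity, let $x_n\rightharpoonup x$, and write $t_n=1/\ell(x_n)$ when $\ell(x_n)>0$.

If $\ell(x)>0$, then $\nu(t_n)\to\nu(t)$ in norm and $h(t_n)\to h(t)>0$. This gives (M1). For $z\in K(x)$, the points $y_0+\theta_n(z-y_0)$ with
$$\theta_n=\frac{h(t_n)}{\max\{h(t_n),\langle\nu(t_n),y_0-z\rangle\}}\to1$$
give (M2).

If $\ell(x)\le0$, then (M1) is trivial. Along the indices with $\ell(x_n)>0$ we have $t_n\to\infty$. Hence, for every $z\in X$,
$$d(z,K(x_n))\le\frac{|\langle\nu(t_n),y_0-z\rangle|}{\|\nu(t_n)\|}\to0 .$$
For the other indices $K(x_n)=X$. This gives (M2).

**Step 3.** Proof of (a).

Take $q=f+s_2d$, $\xi(t)=\xi(q,t)$, $e\equiv q-f$ and $h(t)=\langle\nu(t),y_0-\xi(t)\rangle$. By (7.3), $h>0$ and $\ell(\xi(t))\le-\frac12$. The set in the first line of (7.4) is $\{y:\langle\nu(t),y-\xi(t)\rangle\ge0\}$, and $\nu(t)+f\in(F+J)(\xi(t))$.

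Suppose that $(x,x^*)$ solves (7.2). If $\ell(x)\le0$, then $K(x)=X$, so $x=Tf=b$. This contradicts $\ell(b)=2$.

If $\ell(x)>0$, let $t=1/\ell(x)$. Test (7.2) with $\xi(t)$ and add the inequality $\langle\nu(t),x-\xi(t)\rangle\ge0$. We get
$$\langle(x^*+Jx)-(\nu(t)+f),\,x-\xi(t)\rangle\le0 .$$
Since $F+J$ is strictly monotone, $x=\xi(t)$. This contradicts $\ell(\xi(t))<0$.

**Step 4.** Proof of (b).

By (7.3) and the intermediate value theorem, for each $n\ge1$ there is $q_n\in P$ such that $x_n=\xi(q_n,n+1)$ satisfies $\ell(x_n)=1/(n+1)$. For $\Lambda>0$, put
$$x_n^*=q_n+w(n+1)-Jx_n\in F(x_n),\qquad g=-\Lambda d,\qquad\nu_n=x_n^*+\varepsilon_nJx_n-g .$$
The sequence $e_n=\nu_n-w(n+1)$ is bounded. By (7.1),
$$h_n:=\langle\nu_n,y_0-x_n\rangle\ge2\kappa\Lambda-c,$$
where $c$ is independent of $n$ and $\Lambda$.

Fix $r>\max\{\|y_0\|,\sup_n\|x_n\|\}$ and $b^*\in F(b)$. If $x\in B_r$, $\ell(x)=0$ and $g\in F(x)$, then
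$$0\le\langle g-b^*,x-b\rangle\le-2\kappa\Lambda+\|b^*\|(r+\|b\|).$$
Choose $\Lambda$ so large that this is impossible and that all $h_n$ are positive.

Let $e$ and $h$ interpolate the values $e(n+1)=e_n$ and $h(n+1)=h_n$ piecewise linearly, and let them be constant on $(0,2]$. The map (7.4) then satisfies
$$K(x_n)=\{y:\langle\nu_n,y-x_n\rangle\ge0\}.$$
Put $C=B_r$ and replace $K(x)$ by $K(x)\cap C$. This preserves (M1), and it preserves (M2) by Step 1 of the proof of Theorem 4.1. By construction, $(x_n,x_n^*)$ solves (1.2).

A weak cluster point $x$ of $\{x_n\}$ satisfies $\ell(x)=0$ and $\|x\|<r$. Hence $K(x)=C$ is a neighbourhood of $x$. If $x$ solved (1.1), we would have $g\in F(x)$, which has been excluded. □

**Theorem 7.2.** *Let $F$ be a maximal monotone operator whose domain is not a singleton. The following are equivalent:*

*(i) $F$ is finitely solid;*

*(ii) Theorem 4.1 holds for this $F$ with $(H_0)$ in place of $(H_Q)$;*

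*(iii) Theorem 5.1 holds for $F_n=F$ with $(H_0)$ in place of $(H_Q)$;*

*(iv) Theorem 6.1 holds for this $F$ with $(H_0)$ in place of $(H_Q)$.*

*Proof.* Under (i), conditions $(H_0)$ and $(H_Q)$ coincide, so (ii)–(iv) hold.

Suppose that (i) fails, and take $\Phi=0$. The maps of Theorem 7.1 satisfy $(H_K)$. They satisfy $(H_0)$ because $y_0\in D(F)\cap\operatorname{int}K(x)$.

Part (a) with $\Psi(x,y)=\langle Jx-f,y-x\rangle$ contradicts (ii), since $(H_{coer})$ holds for large $r$ with $y=y_0$. Part (a) with $\Psi_n(x,y)=-\langle f,y-x\rangle$, $\mathscr R=J$, $\varepsilon_n=1$ and $z=y_0$ contradicts (iii). Part (b) contradicts (iv). □

**Remark 7.1.** Theorem 7.1(b) shows that some condition on $D(F)$ is indispensable in [5, Theorem 6.1], even for exact data and bounded $C$. The necessity in Theorem 7.2 refers to the class of all admissible constraint maps. For an individual map, $(H_Q)$(ii) can replace finite solidity, as in Example 6.1. Singleton domains must be excluded from Theorem 7.1: if $D(F)=\{y_0\}$, then $F(y_0)=X^*$, and $y_0$ solves every problem considered there.

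## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[2] O. Chadli, Q.H. Ansari, J.C. Yao, Mixed equilibrium problems and anti-periodic solutions for nonlinear evolution equations, J. Optim. Theory Appl. 168 (2016), 410–440.

[3] F. Giannessi, A.A. Khan, Regularization of non-coercive quasi variational inequalities, Control Cybernet. 29 (2000), 91–110.

[4] A.A. Khan, C. Tammer, C. Zălinescu, Regularization of quasi-variational inequalities, Optimization 64 (2015), 1703–1724.

[5] G. Su, Z. Liu, N.S. Papageorgiou, Regularization methods for quasi-mixed equilibrium problems in Banach spaces, J. Nonlinear Var. Anal. 5 (2021), 761–776.

[6] C. Kanzow, D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, arXiv:1810.00406.

[7] M. Bianchi, G. Kassay, R. Pini, Brezis pseudomonotone bifunctions and quasi equilibrium problems via penalization, J. Global Optim. 82 (2022), 483–498.

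[8] M. Gokieli, N. Kenmochi, M. Niezgódka, Parabolic quasi-variational inequalities (I): semimonotone operator approach, arXiv:2009.14129.

[9] S. Zeng, V.D. Rădulescu, A new class of evolution multivalued quasi-variational inequalities I: existence and nonsmooth optimal control, arXiv:2405.17810.

[10] T. Pennanen, R.T. Rockafellar, M. Théra, Graphical convergence of sums of monotone mappings, Proc. Amer. Math. Soc. 130 (2002), 2261–2269.

[11] T. Pennanen, J.P. Revalski, M. Théra, Graph-distance convergence and uniform local boundedness of monotone mappings, Proc. Amer. Math. Soc. 131 (2003), 3721–3729.

[12] J.-P. Penot, C. Zălinescu, On the convergence of maximal monotone operators, Proc. Amer. Math. Soc. 134 (2006), 1937–1946.

[13] J.M. Borwein, Y. Lucet, B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375–393.

[14] E. Zeidler, Nonlinear Functional Analysis and Its Applications II/B: Nonlinear Monotone Operators, Springer, 1990.

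[15] E. Michael, Continuous selections I, Ann. of Math. 63 (1956), 361–382.

[16] M. Castellani, M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, J. Math. Anal. Appl. 425 (2015), 85–95.

[17] J. Cotrina, A. Hantoute, A. Svensson, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116.

[18] Y. Alber, I. Ryazantseva, Nonlinear Ill-posed Problems of Monotone Type, Springer, Dordrecht, 2006.

[19] M.B. Lignola, J. Morgan, Stability in regularized quasi-variational settings, J. Convex Anal. 19 (2012), 1091–1107.
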